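# Sharp Approximation Rates for Contrastive Learning with Noisy Latent Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

If two views are independent given one of $K$ latent classes, and one view determines the class, then a $K$-dimensional inner product minimizes the contrastive risk exactly. We determine the error of the best $D$-dimensional inner product when both views are noisy, for fixed $K$ and $D\to\infty$, including the constant in the exponent. For Gaussian mixtures the error is $\exp(-(c+o(1))D^{2/(3K-3)})$ with an explicit $c$. This constant agrees with that of the spectral tail of the pointwise mutual information (PMI) if and only if the class means form similar simplices in the two views. Otherwise spectral truncation has the wrong exponent, and the optimal rate is attained by storing several features in one coordinate. We also solve the distribution-free problem. If the anchor's posterior puts mass at least $1-\delta$ on some class, the worst-case dimension for excess risk $\varepsilon$ is asymptotic to $\frac{K}{(K-1)!}\big(\frac{1}{2\pi}\log\frac{\delta}{\varepsilon}\big)^{2K-2}$.

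## 1 Introduction

Contrastive representation learning trains two encoders so that the score $s(x,y)=f(x)^\top g(y)$ separates matched pairs from independent ones. For a joint law $P$ with marginals $P_X,P_Y$, the population risk is
$$
\mathcal L(s)=\mathbb E_{(x,y)\sim P}\,\log \mathbb E_{y'\sim P_Y}\,e^{s(x,y')-s(x,y)} .
$$
We set the temperature to one, since it only rescales the scores and the risk. The minimum $\mathcal L^*$ is attained by $\mathrm{PMI}=\log \frac{dP}{d(P_X\otimes P_Y)}$. With $\mathcal S_D$ the class of scores given by measurable $\mathbb R^D$-valued encoders, the approximation error is
$$
\mathcal A_D=\inf_{s\in\mathcal S_D}\mathcal L(s)-\mathcal L^* .
$$

Li, Zhang, Ying and Zhou [1] study $\mathcal A_D$ through the squared singular values $\lambda_1\ge\lambda_2\ge\cdots$ of the PMI kernel in $L_2(P_X\otimes P_Y)$. Under compactness and boundedness assumptions, they show that the rank-$D$ spectral truncation $s_D$ has excess risk at most a constant times the tail $\mathcal T_D=\sum_{j>D}\lambda_j$. They also show that $\mathcal A_K=0$ in a model with $K$ latent classes in which $x$ reveals the class.

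Their experiments use Gaussian mixtures, where neither view reveals the class. There the PMI has infinite rank even for $K=2$, and its spectrum is seen numerically to decay quickly. Their theory gives no rate in this situation and no lower bound. This suggests a question.

> How many dimensions does noise in both views cost, and is the PMI spectrum the right guide to spending them?

We answer both parts.

- **An exact rate for a given model.** When the log-odds of the classes have regular tails that are lighter than exponential, we find the asymptotics of both $\log\mathcal A_D$ and $\log \mathcal T_D$ (Theorem 4.2). This covers Gaussian mixtures and accounts for the eigenvalues computed in [1].
- **Superposition beats the spectrum.** The two rates agree exactly when the views have proportional tail profiles. In all other cases $\mathcal A_D=\mathcal T_D^{\varrho+o(1)}$ with $\varrho>1$, while $s_D$ has excess risk at least $\mathcal T_D^{1+o(1)}$. Generic Gaussian mixtures with three or more classes are of this kind (Corollary 4.3).
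- **An exact worst-case rate.** With no assumption on the class-conditional laws, the error is root-exponentially small in $D$. We find the optimal root and constant, uniformly in the noise level of the anchor (Theorem 5.1).

## 2 Related Work

Latent classes have been a standard model for contrastive learning since Saunshi et al. [2]. Tosh, Krishnamurthy and Hsu [3] use the fact that the *density ratio* is a $K$-dimensional inner product. Their score is the logarithm of an inner product, and Oko et al. [4] also allow a nonlinear link. Our rates measure the cost of having no such link. For plain inner products, [1] and Stuart and Wolf [5] prove universal approximation. The rank obstruction is known in language modelling as the softmax bottleneck [6, 7]. To our knowledge, matching rates for noisy latent classes have not been established.

Counting eigenvalues of weighted convolution operators by phase-space volume goes back to Widom [8]. Hitrik, Sjöstrand and Vogel [9] give a recent Weyl law for exponentially small singular values. Our formula for $\mathcal T_D$ belongs to this tradition. Root-exponential rates are also familiar from rational approximation and Cauchy-like matrices [10, 11], which are close to the case $K=2$. The contrastive risk differs from these problems because its weight is not a product and its loss is asymmetric.

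Low-rank models can exploit a loss that tolerates very negative entries, as seen in logistic embeddings [12] and subzero matrix completion [13]. We take the term *superposition*, and the idea of suppressing interference with a negative bias, from Elhage et al. [14]. Our pairing of a rank lower bound with a graph colouring follows the minrank bounds of index coding [15]. Here these ideas lead to the exact optimum of the contrastive problem.

## 3 Problem Formulation

**Notations.** Fix $K\ge2$ and put $n=K-1$. Write $t_+=\max(t,0)$. A kernel has *rank at most $D$* if it lies in $\mathcal S_D$. A vector $t\in\mathbb R^n$ is always extended by $t_K=0$, and
$$
F(t)=\log\sum_{k=1}^K e^{t_k},\qquad \operatorname{osc}(t)=\max_{k\le K}t_k-\min_{k\le K}t_k .
$$
We also use
$$
\phi(t)=e^t-1-t,\qquad \kappa=\frac{1}{n!\,(2\pi)^{2n}}\binom{2n}{n}.
$$

**Latent-class models.** A class $z\in[K]$ is drawn with probabilities $\pi_k>0$, and $x,y$ are independent given $z$. Let $Q_k$ be the law of $y$ given $z=k$, and let $Q=\sum_kQ_k$. Define
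$$
a_k(x)=P(z=k\mid x),\qquad b_k(y)=\frac{dQ_k}{dQ}(y),\qquad m=\sum_k a_kb_k,\qquad \bar b=\sum_k\pi_kb_k .
$$
Both $a$ and $b$ are probability vectors. The law $P$ has density $m$ with respect to $P_X\otimes Q$, and the density ratio is $r=e^{\mathrm{PMI}}=m/\bar b$.

**Log-odds.** When $a$ and $b$ are positive, put $u_j=\log(a_j/a_K)$ and $v_j=\log(b_K/b_j)$ for $j\le n$. Then
$$
\log m=F(u-v)-F(u)-F(-v). \tag{1}
$$
Since $m\ge\min_k a_k$ and $m\ge \min_k b_k$, we also have
$$
K^{-1}e^{-(\operatorname{osc}u+\operatorname{osc}v)/2}\le r\le 1/\min_k\pi_k . \tag{2}
$$
Up to a few dimensions, the problem is to approximate $F(u-v)$ in the loss $\phi$.

**Lemma 3.1.**

1. If $S$ has rank at most $D$, then $\mathcal A_{D+1}\le\iint(m\log m-mS-m+e^S)\,dP_X\,dQ$.
2. Suppose $a,b>0$. If $G$ has rank at most $D$, then $\mathcal A_{D+3}\le\mathbb E_P\,\phi(G-F(u-v))$.
3. Suppose $a,b>0$. Let $s\in\mathcal S_D$ have finite risk, and put $Z(x)=\mathbb E_{P_Y}e^{s(x,\cdot)}$ and $\Delta=s-\log Z-\mathrm{PMI}$. Then $\mathcal L(s)-\mathcal L^*=\mathbb E_P\,\phi(\Delta)$, and $\Delta=G-F(u-v)$ for some $G$ of rank at most $D+2$.

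All proofs are in the appendices.

## 4 Approximation Analysis for a Given Model

**Assumption 4.1 (Regular tails).** The log-odds $u$ and $v$ have densities $p_u,p_v$ on $\mathbb R^n$. There are continuous functions $V,W$, positive away from the origin and positively homogeneous of degree $\gamma>0$, such that for every $\eta>0$,
$$
|\log p_u(t)+V(t)|+|\log p_v(t)+W(t)|\le\eta|t|^\gamma+O_\eta(1).
$$

By (2), the PMI is then square-integrable. Put $\nu=n(1+1/\gamma)$ and
$$
I=\int_{\mathbb R^n}(1-V-W)_+^n,\qquad J=\max_{0\le\theta\le1}J(\theta),
$$
where
$$
J(\theta)=\int_{\mathbb R^n}\big(1-V-W-(V-\theta)_+-(W-1+\theta)_+\big)_+^n .
$$

**Theorem 4.2 (Spectral and contrastive rates).** Let Assumption 4.1 hold, and let $D\to\infty$.

1. For every $\gamma>0$, $\ \log(1/\mathcal T_D)\sim\log(1/\lambda_D)\sim\big(D/(\kappa I)\big)^{1/\nu}$.
2. If $\gamma>1$, then $\log(1/\mathcal A_D)\sim\big(D/(\kappa J)\big)^{1/\nu}$.
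3. If $\gamma>1$, then $\mathcal L(s_D)-\mathcal L^*\ge\mathcal T_D^{1+o(1)}$.

Moreover $0<J\le I$, with equality if and only if $V$ and $W$ are proportional.

For $\gamma>1$, it follows that $\mathcal A_D=\mathcal T_D^{\varrho+o(1)}$ with $\varrho=(I/J)^{1/\nu}$.

**Where the saving comes from.** The kernel $F(u-v)$ splits into rank-one features, each localized in position and frequency. Reaching squared error $e^{-L}$ requires about $\kappa IL^\nu$ of them. Placing two features in one coordinate creates two cross terms, and rescaling makes one small at the price of making the other large. The large term can sit on pairs $(x,y)$ that are very rare. A single extra coordinate makes all the large errors negative, where $\phi$ grows only linearly.

We attach an interval to each feature so that features with disjoint intervals can share a coordinate. About $\kappa J(\theta)L^\nu$ intervals contain the point $\theta L$, so colouring the interval graph takes about $\kappa JL^\nu$ coordinates. The lower bound shows that no encoder does better.

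**Gaussian mixtures.** Let $x\mid z=k\sim\mathcal N(\mu_k,\Sigma)$, with $\Sigma$ positive definite and affinely independent means. Put
$$
(A_X)_{ij}=(\mu_i-\mu_K)^\top\Sigma^{-1}(\mu_j-\mu_K).
$$
Let $y$ follow a model of the same form, with matrix $A_Y$. The vector $u$ is affine in $x$, so it is a mixture of Gaussians with covariance $A_X$, and likewise for $v$. Assumption 4.1 therefore holds with $\gamma=2$, $V(t)=\frac12t^\top A_X^{-1}t$ and $W(t)=\frac12t^\top A_Y^{-1}t$. Evaluating $I$ in polar coordinates gives the following.

**Corollary 4.3.** For this mixture,
$$
\log\frac1{\lambda_D}\sim 2\pi\left(\frac{\Gamma(1+\frac{3n}2)\sqrt{\det(A_X^{-1}+A_Y^{-1})}}{\binom{2n}{n}}\;D\right)^{2/(3n)},
\qquad
\log\frac1{\mathcal A_D}\sim\varrho\log\frac1{\lambda_D}.
$$
Here $\varrho=1$ if $A_X$ and $A_Y$ are proportional, and $\varrho>1$ otherwise.

Proportionality means that the Mahalanobis distances between class means agree in the two views up to a common factor. This is automatic for $K=2$ and fails generically for $K\ge3$.

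For the binary mixture of [1, Appendix I.1], $A_X=A_Y=5.76$, so $\log(1/\lambda_j)\sim3.363\,j^{2/3}$. The last three eigenvalues reported there follow this law with a nearly constant offset.

| $j$ | 8 | 12 | 20 |
|---|---|---|---|
| $3.363\,j^{2/3}$ | 13.45 | 17.63 | 24.78 |
| $\log(1/\lambda_j)$ from [1] | 11.05 | 15.30 | 22.35 |
| difference | 2.4 | 2.3 | 2.4 |

## 5 Approximation Analysis without Distributional Assumptions

For $0<\delta\le1$, let $\mathcal M_K(\delta)$ consist of all $K$-class models with $\max_kP(z=k\mid x)\ge1-\delta$ almost surely. The limit $\delta=0$ is the deterministic model of [1], and $\delta=1$ imposes no restriction.

**Theorem 5.1 (Worst-case rate).** As $D\to\infty$, uniformly in $\delta\in(0,1]$,
$$
\sup_{P\in\mathcal M_K(\delta)}\mathcal A_D=\delta\,\exp\left\{-(2\pi+o(1))\Big(\frac{(K-1)!}{K}\,D\Big)^{\frac1{2K-2}}\right\}.
$$
For each $\delta$, a single model with uniform prior and density ratio at most $K$ attains this rate. For $\delta=1$, so does every model satisfying Assumption 4.1 with $\gamma<1$.

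Solving for $D$ as $\delta/\varepsilon\to\infty$ gives the dimension stated in the abstract. For two classes, the worst-case error is $\delta\exp(-(\pi+o(1))\sqrt{2D})$.

The spectral tail cannot give this bound. For $\gamma<1$, Theorem 4.2 shows that $\log(1/\mathcal T_D)$ grows like $D^{1/\nu}$, and $1/\nu\to0$ as $\gamma\to0$. The contrastive exponent stays at $1/(2K-2)$.

**Remark 5.2 (Dependence on the noise).** Since $\mathcal A_D$ is non-increasing, the worst-case error at any fixed $D$ is at least a constant times $\delta$. The $O(\delta^2)$ estimate of [1, Appendix E.1] uses a lower bound on the density ratio. Theorem 5.1 shows that an upper bound alone does not suffice for it.

## 6 Conclusion

With two noisy views, a fixed number of latent classes requires a polylogarithmic number of dimensions, and we have identified the leading constant. The PMI spectrum predicts this constant for light-tailed views with proportional tail profiles, but not in general.

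Our results are asymptotic for fixed $K$, and they allow arbitrary measurable encoders. The superposed scores take exponentially large negative values on rare pairs, and we do not claim that training finds them. The model-by-model contrastive constant at the boundary $\gamma=1$ remains open.

## Appendix A. Auxiliary Lemmas

### A.1 Proof of Lemma 3.1

The excess risk of $s$ is $\mathbb E_x\mathrm{KL}\big(P(\cdot\mid x)\,\|\,e^{s(x,\cdot)}P_Y/Z(x)\big)$.

For part 1, take $s=S-\log\bar b$, so that $Z=\int e^S\,dQ$. The stated integral equals the excess risk plus $\mathbb E_x[Z-1-\log Z]$, and the last term is nonnegative. Part 2 is the case $S=G-F(u)-F(-v)$, by (1).

In part 3, $\mathbb E_Pe^\Delta=1$ and $-\mathbb E_P\Delta$ is the excess risk. By (1), $\Delta+F(u-v)-s$ is a function of $x$ plus a function of $y$. ∎

### A.2 Conventions

The large parameter is $L$, and the target error is $e^{-L}$. To prove that a non-increasing sequence satisfies $\log(1/e_D)\sim(D/c)^{1/\nu}$, it suffices to show two things:

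- For each $L$, some $D\le(c+o(1))L^\nu$ has $e_D\le e^{-L+o(L)}$.
- If $e_D<e^{-L}$, then $D\ge(c-o(1))L^\nu$.

All error terms are uniform in the cubes, points and frequencies involved. We use the scales
$$
\Lambda=\log^2L,\qquad h=\Lambda^2,\qquad \ell=\Lambda^3,\qquad\sigma^2=\Lambda/L .
$$
Let $\mathsf g$ be the density of $\mathcal N(0,\sigma^2 I_n)$. Its mass outside $[-h,h]^n$ is at most $2ne^{-\Lambda^3L/2}$.

A *cube* is axis-parallel with side $\ell$ unless stated otherwise. For a cube $C$ with centre $c$, let $C^*=\{v:|v-c|_\infty\le2\ell\}$.

A frequency $\xi\in\mathbb R^n$ is extended by $\xi_K=-\sum_{j\le n}\xi_j$, unlike a position vector. Put
$$
N(\xi)=\pi\sum_{k=1}^K|\xi_k|=2\pi\max\Big\{\sum_{j\le n}(\xi_j)_+,\ \sum_{j\le n}(-\xi_j)_+\Big\}.
$$
In each orthant, $\{N\le2\pi\}$ is a product of two simplices. Its total volume is therefore $\sum_j\binom nj\frac1{j!(n-j)!}=\binom{2n}n/n!$. Hence, for $\ell'\sim\ell$ and $T=O(L)$,
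$$
\#\{\omega\in(2\pi/\ell')\mathbb Z^n:N(\omega)\le T\}=\ell^n\big(\kappa T_+^n+o(L^n)\big). \tag{3}
$$

### A.3 Decomposition into localized features

Define $\vartheta(t)=\min_i\sum_{j\in[K]\setminus\{i\}}e^{t_j-F(t)}$.

**Lemma A.1.** Let $\Omega=\{\omega\in\frac{2\pi}{\ell+4h}\mathbb Z^n:N(\omega)\le3L\}$. For large $L$ and every cube $C$, there is a decomposition into real functions
$$
F(u-v)=G_C(u,v)+\sum_{\omega\in\Omega}f_{C,\omega}(u)\,g_{C,\omega}(v)+e_C(u,v),\qquad u\in C,\ v\in\mathbb R^n,
$$
where $G_C$ has rank $o(\ell^nL^n)$ and
$$
|f_{C,\omega}|\le2\cdot\mathbf 1_C,\qquad |g_{C,\omega}|\le e^{-N(\omega)/2+o(L)}\mathbf 1_{C^*},\qquad |e_C|\le e^{-L}\vartheta(u-v).
$$

*Proof.* We use only the sum when $v\in C^*$, and only $G_C$ when $v\notin C^*$.

*Case $v\in C^*$.* Let $C^+$ be the concentric cube of side $\ell+2h$. Put
$$
\chi=\mathbf 1_{C^+}*\mathsf g,\qquad H(u)=\chi(u)F(u-v),\qquad \ell'=\ell+4h .
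$$
By the Gaussian tail bound, the $\ell'\mathbb Z^n$-periodization of $H$ equals $F(u-v)+O(e^{-3L})$ on $C$. Its Fourier coefficients are $c_\omega=\ell'^{-n}\int H(u)e^{-i\omega\cdot u}\,du$.

If $\operatorname{osc}(\operatorname{Im}t)\le\pi(1-1/L)$, the numbers $e^{t_k}$ lie in a sector of that angle, so $|\sum_k e^{t_k}|\ge L^{-1}\sum_k|e^{t_k}|$. Thus $F$ extends holomorphically to this tube, with $|F(t)|\le F(\operatorname{Re}t)+\log L+\pi$. Also, for bounded $q\in\mathbb R^n$,
$$
|\chi(u-iq)|\le e^{|q|^2/(2\sigma^2)}\chi(u)=e^{o(L)}\chi(u).
$$
Take $q=\pi(1-1/L)\mathbf 1_{\{j:\omega_j>0\}}$ or $q=-\pi(1-1/L)\mathbf 1_{\{j:\omega_j<0\}}$, whichever gives $\omega\cdot q=(1-1/L)N(\omega)/2$. Shifting the contour to $\mathbb R^n-iq$ yields
$$
|c_\omega|\le e^{-(1-1/L)N(\omega)/2+o(L)} .
$$
The frequencies outside $\Omega$ contribute at most $e^{-3L/2+o(L)}$. This is small enough because $\vartheta(u-v)\ge e^{-O(\ell)}$ on $C\times C^*$. Since $c_{-\omega}=\overline{c_\omega}$, the remaining sum has the required form with $f_{C,\omega}=\cos(\omega\cdot u)+\sin(\omega\cdot u)$ and $g_{C,\omega}=\operatorname{Re}c_\omega-\operatorname{Im}c_\omega$.

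*Case $v\notin C^*$.* Split $C$ into $O(\ell^n)$ subcubes of side at most $1/16$. On a subcube with centre $u_0$, put $t=u_0-v$, $w=u-u_0$ and $\theta_j=e^{t_j-F(t)}$. Let $i$ maximize and $k$ minimize $t_j$ over $j\in[K]$. Since $\operatorname{osc}(t)\ge\ell$, we have $\theta_k\le e^{-\ell}$. With $\zeta_j=w_j-w_i$,
$$
F(u-v)=F(t)+w_i+\log\Big(1+\sum_{j\ne i}\theta_j(e^{\zeta_j}-1)\Big).
$$
Consider the polydisc given by $|\zeta_k|\le\ell/2$ and $|\zeta_j|\le1/4$ for $j\ne i,k$. On it, the inner sum has modulus at most $\min\{1/2,\,e^{\ell/2}\vartheta(t)\}$. On the subcube, all $|\zeta_j|\le1/16$.

Keep the Taylor terms of degree at most $2L/\log\ell$ in $\zeta_k$ and at most $L$ in each other variable. By Cauchy's estimates, the remainder is $O(e^{\ell/2}4^{-L}\vartheta(t))$. This is at most $e^{-L}\vartheta(u-v)$, because a bounded shift changes $\vartheta$ by a bounded factor.

The functions of $u$ that we used depend only on the subcube and on the pair $(i,k)$. There are $O(\ell^nL^n/\log\ell)$ of them in total. ∎

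### A.4 A lower bound on the rank

Suppose $u,v$ have densities that are positive on the cubes considered. Write
$$
\iint_{C\times C'}H=\mathbb E_{P_X\otimes P_Y}\left[\frac{H(x,y)\,\mathbf 1\{u\in C,\ v\in C'\}}{p_u(u)\,p_v(v)}\right].
$$
For a function of $(u,v)$, this is the Lebesgue integral. Let $\psi(t)=t+t_+$. The elementary inequality $|t|\le\sqrt{2\phi(t)}+\phi(t)$ and Cauchy–Schwarz give
$$
\iint_{C\times C'}\phi(\Delta)\le e^{t}\quad\Longrightarrow\quad\iint_{C\times C'}|\Delta|\le e^{\psi(t)/2+o(L)} . \tag{4}
$$

**Lemma A.2.** Let $\mathcal C$ be a family of $L^{O(1)}$ cubes with disjoint interiors, in arbitrary positions, and let $p_C,q_C=O(L)$. Suppose $G(x,y)$ has rank at most $D$ and
$$
\iint_{C\times C'}|G-F(u-v)|\le e^{(p_C+q_{C'})/2+o(L)}\qquad\text{for all }C,C'\in\mathcal C .
$$
Then
$$
D\ge\ell^n\sum_{C\in\mathcal C}\big(\kappa(-p_C-q_C)_+^n-o(L^n)\big).
$$

*Proof.* We construct test functions against which $F(u-v)$ is almost an identity matrix.

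*Step 1: deconvolution.* Let $\mathcal D=\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n)$. Differentiation gives $\mathcal DF=(-1)^{n+1}F_0$, where $F_0(t)=n!\,e^{t_1+\dots+t_n-KF(t)}$. By the Dirichlet integral,
$$
M(\xi):=\int F_0(t)e^{i\xi\cdot t}\,dt=\prod_{k=1}^K\Gamma(1+i\xi_k).
$$
For $|\omega|=O(L)$, define
$$
k_\omega(t)=\mathcal D\left[(2\pi)^{-n}\int\frac{e^{-\sigma^2|\xi-\omega|^2/2}}{M(\xi)}\,e^{i\xi\cdot t}\,d\xi\right].
$$
The function $1/\Gamma$ is entire. Stirling's formula in a vertical strip and the functional equation give
$$
\log|1/\Gamma(1+\zeta)|\le\tfrac\pi2|\operatorname{Im}\zeta|+O\big((1+|\operatorname{Re}\zeta|)\log(2+|\zeta|)\big).
$$
For real $q$ with $|q|=\sigma^{-2}$, it follows that
$$
\log|1/M(\xi+iq)|\le N(\omega)/2+O(|\xi-\omega|)+O(\sigma^{-2}\log L).
$$
Shift the contour by $iq$, with $q$ in the direction of $t$. The Gaussian factor and the integration cost $e^{O(\sigma^{-2})}$, and $\sigma^{-2}\log L=o(L)$. Hence
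$$
|k_\omega(t)|\le\exp\big(N(\omega)/2+o(L)-|t|L/\Lambda\big). \tag{5}
$$
The bracketed function and all its derivatives decay exponentially for the same reason. Integration by parts and Fourier inversion now give
$$
\int k_\omega=0,\qquad\int k_\omega(u)F(u-v)\,du=e^{i\omega\cdot v}\mathsf g(v).
$$

*Step 2: test functions.* Let $C^-$ be the concentric cube of side $\ell_-=\ell-2h$, and put $\chi_C=\ell_-^{-n}\mathbf 1_{C^-}*\mathsf g$. Consider the indices $\mathbf i=(C,\omega)$ with
$$
\omega\in(2\pi/\ell_-)\mathbb Z^n,\qquad N(\omega)\le-p_C-q_C-\eta L .
$$
Here $\eta\to0$ so slowly that $\eta L$ dominates $\log L$ and the $o(L)$ terms above. Set
$$
f_{\mathbf i}(u)=\ell_-^{-n}\int_{C^-}e^{i\omega\cdot w}k_\omega(u-w)\,dw,\qquad g_{\mathbf i}(v)=e^{-i\omega\cdot v}\mathbf 1_C(v).
$$
Then $\int f_{\mathbf i}=0$ and $\int f_{\mathbf i}(u)F(u-v)\,du=e^{i\omega\cdot v}\chi_C(v)$. The Fourier transform of $\chi_C$ equals one at the origin and vanishes on the rest of the lattice. The mass of $\chi_C$ outside $C$ is $O(e^{-\Lambda L})$. By (5),
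$$
|f_{\mathbf i}|\le e^{N(\omega)/2+o(L)},\qquad\int_{\mathbb R^n\setminus C}|f_{\mathbf i}(u)|\,(\ell+|u-c|)\,du\le e^{-\Lambda L+O(L)} .
$$
Let $\mathbf j=(C',\omega')$, and let $c,c'$ be the centres of $C,C'$. Since $F$ is $1$-Lipschitz, these facts imply
$$
\iint_{C\times C'}f_{\mathbf i}(u)\,[F(u-v)-F(c-c')]\,g_{\mathbf j}(v)=\mathbf 1\{\mathbf i=\mathbf j\}+O(e^{-\Lambda L/2}). \tag{6}
$$

*Step 3: rank.* Let $B_{\mathbf i\mathbf j}$ be the left side of (6) with $G$ in place of $F(u-v)$. For almost every $x$ in the region of integration, $G(x,\cdot)$ is integrable on the union of the cubes and lies in a fixed space of dimension at most $D$. The terms $F(c-c')$ contribute rank at most $|\mathcal C|$. So $\operatorname{rank}B\le D+|\mathcal C|$.

On the other hand,
$$
e^{(q_C-q_{C'})/2}\,\big|B_{\mathbf i\mathbf j}-\mathbf 1\{\mathbf i=\mathbf j\}\big|\le e^{(N(\omega)+p_C+q_C)/2+o(L)}+e^{-\Lambda L/2+O(L)}\le e^{-\eta L/3}.
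$$
There are $L^{O(1)}$ indices. Hence $B$ is similar to a strictly diagonally dominant matrix and is invertible. Counting the indices by (3) finishes the proof. ∎

## Appendix B. Proof of Theorem 4.2

Use the grid of cubes centred on $\ell\mathbb Z^n$, and write $V_C,W_C$ for the values of $V,W$ at the centre of $C$. In any ball of radius $O(L^{1/\gamma})$, homogeneity and uniform continuity give $V=V_C+o(L)$ and $W=W_C+o(L)$ on $C^*$. In such a ball we also have
$$
p_u=e^{-V+o(L)},\qquad p_v=e^{-W+o(L)},\qquad\text{and, if }\gamma>1,\quad r=e^{o(L)} . \tag{7}
$$
The last estimate comes from (2). For $\theta\in[0,1]$, put
$$
T_C(\theta)=-\psi(V_C-\theta L)-\psi(W_C-(1-\theta)L).
$$
After rescaling by $L^{1/\gamma}$, convergence of Riemann sums gives, uniformly in $\theta$,
$$
\ell^n\sum_C(L-V_C-W_C)_+^n=(I+o(1))L^\nu,\qquad \ell^n\sum_CT_C(\theta)_+^n=(J(\theta)+o(1))L^\nu . \tag{8}
$$

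### B.1 Lower bounds on the dimension

Take the cubes with $V_C+W_C\le L$. If $s\in\mathcal S_D$ and $\|s-\mathrm{PMI}\|_2^2\le e^{-L}$, then (7) and Cauchy–Schwarz give
$$
\iint_{C\times C'}|s-\mathrm{PMI}|\le e^{(V_C+W_{C'}-L)/2+o(L)} . \tag{9}
$$
By (1), $s-\mathrm{PMI}=G-F(u-v)$ with $G$ of rank at most $D+2$. Lemma A.2 with $p_C=V_C-L$ and $q_C=W_C$ gives $D\ge(\kappa I-o(1))L^\nu$.

Now let $\gamma>1$, and suppose $s\in\mathcal S_D$ has excess risk at most $e^{-L}$. Take $\Delta$ from Lemma 3.1(3). By (7) and (4),
$$
\iint_{C\times C'}|\Delta|\le e^{\psi(V_C+W_{C'}-L)/2+o(L)} . \tag{10}
$$
Since $\psi$ is subadditive, Lemma A.2 applies with $p_C=\psi(V_C-\theta L)$ and $q_C=\psi(W_C-(1-\theta)L)$. Choosing the best $\theta$ gives $D\ge(\kappa J-o(1))L^\nu$.

### B.2 The spectral upper bound

Let $\mathcal C$ consist of the cubes meeting $\{V\le3L\}$, and put $U=(\bigcup\mathcal C)\times\{W\le3L\}$. We set our approximations of $F(u-v)$ to zero outside $U$. This does not increase their rank, because $U$ is a product set. Since $0\le F(u-v)\le|u|+|v|$ and $r$ is bounded, Assumption 4.1 shows that the complement of $U$ contributes $O(e^{-2L})$ to the squared loss and to the $\phi$-loss.

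Apply Lemma A.1 to every $C\in\mathcal C$. The kernels $\mathbf 1_C(u)G_C$ have total rank $o(L^\nu)$, and we keep all of them. For a feature $i=(C,\omega)$, put
$$
\alpha_i=V_C,\qquad\beta_i=L-W_C,\qquad N_i=N(\omega),\qquad d_i=\beta_i-\alpha_i-N_i .
$$
Keep the features with $d_i\ge0$. By (3) and (8), there are $(\kappa I+o(1))L^\nu$ of them.

Let $R_0(u,v)=e^{V(u)+W(v)-L}$. Each discarded feature, and each $e_C$, is bounded by $e^{o(L)}\sqrt{R_0}$. There are $L^{O(1)}$ such terms, so the total error on $U$ obeys the same bound. By (7),
$$
\mathbb E_{P_X\otimes P_Y}[R_0\mathbf 1_U]\le e^{-L+o(L)} . \tag{11}
$$
Together with (1) and B.1, this proves the asymptotics of $\mathcal T_D$. Those of $\lambda_D$ follow from $\lambda_{D+1}\le\mathcal T_D\le D\lambda_{D+1}+\mathcal T_{2D}$ and $\mathcal T_{2D}=o(\mathcal T_D)$. This proves part 1.

### B.3 The contrastive upper bound

*Colouring.* Give each kept feature the interval $[\alpha_i-d_i,\ \beta_i+d_i]$. Since $0\le\alpha_i\le\beta_i\le L$, the maximal overlap of these intervals occurs at some point $\theta L$ with $\theta\in[0,1]$. The interval of $i$ contains $\theta L$ exactly when
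$$
d_i\ge(\alpha_i-\theta L)_++(\theta L-\beta_i)_+ ,
$$
that is, when $N_i\le T_C(\theta)$. By (3) and (8), the maximal overlap is $(\kappa J+o(1))L^\nu$. Greedy colouring in order of left endpoints partitions the features into this many classes, each consisting of disjoint intervals.

*Superposition.* Number the features in one class $1,2,\dots$ from left to right, and put $t_i=\alpha_i+d_1+\dots+d_i$. Replace their sum $\sum_if_ig_i$ by the rank-one kernel
$$
\Big(\sum_ie^{t_i/2}f_i(u)\Big)\Big(\sum_je^{-t_j/2}g_j(v)\Big).
$$
The diagonal terms are unchanged. For $i\neq j$, the cross term is supported on $C_i\times C_j^*$ and is at most $e^{(t_i-t_j-N_j)/2+o(L)}$. Here
$$
t_i-t_j-N_j=\alpha_i-\beta_j+\Big(\sum_{l\le i}d_l-\sum_{l<j}d_l\Big).
$$
If $i<j$, the bracket is nonpositive. If $i>j$, it equals $d_j+\dots+d_i$, which is at most $\alpha_i-\beta_j$ because the intervals are disjoint. In both cases,
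$$
t_i-t_j-N_j\le\psi(\alpha_i-\beta_j).
$$
On $C_i\times C_j^*$ we have $\log R_0=\alpha_i-\beta_j+o(L)$.

Make this replacement in every class, and call the resulting approximation $G_0$. It has rank at most $(\kappa J+o(1))L^\nu$. Summing the $L^{O(1)}$ error terms gives
$$
|G_0-F(u-v)|\le\sqrt R+R\quad\text{on }U,
$$
where $R=e^{\eta L}R_0$ for some $\eta=\eta(L)\to0$.

*Making the large errors negative.* The kernel $R$ has rank one. Put $G=G_0-2R$ on $U$, and let $\Delta=G-F(u-v)$. Then on $U$,
$$
\Delta\le\sqrt R-R\le\tfrac14,\qquad|\Delta|\le\sqrt R+3R .
$$
For $t\le1/4$ we have $\phi(t)\le\min(t^2,|t|)$. Therefore $\phi(\Delta)\le16R$ on $U$. By (11), the boundedness of $r$ and Lemma 3.1(2), some $D\le(\kappa J+o(1))L^\nu$ has $\mathcal A_D\le e^{-L+o(L)}$. Together with B.1, this proves part 2.

### B.4 The risk of spectral truncation

Put $L=\log(1/\mathcal T_D)$, so that $D\sim\kappa IL^\nu$. Suppose part 3 fails. Then for some fixed $\eta\in(0,1)$ and infinitely many $D$, the score $s_D$ has excess risk at most $e^{-L'}$, where $L'=(1+\eta)L$.

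Use the cubes with $V_C+W_C\le L'$. Then $s_D-\mathrm{PMI}$ satisfies (9), and $\Delta=s_D-\mathrm{PMI}-\log Z$ satisfies (10) with $L'$ in place of $L$. Applying both with the cube $C_0$ centred at the origin gives
$$
\iint_{C\times C_0}|\log Z|\le e^{(V_C-L)/2+o(L)} .
$$
Since $Z$ depends only on $x$, the same bound holds on every $C\times C'$. So $\Delta$ also satisfies (9). Taking the better of its two bounds,
$$
\iint_{C\times C'}|\Delta|\le e^{\tilde\psi(V_C+W_{C'}-L')/2+o(L)},\qquad\tilde\psi(t)=t+\min(t_+,\eta L).
$$

The function $\tilde\psi$ is subadditive. Apply Lemma A.2 with $p_C=\tilde\psi(V_C-L'/2)$ and $q_C=\tilde\psi(W_C-L'/2)$. At most one of these two arguments is positive, so $-p_C-q_C\ge L-V_C-W_C$. On the cubes with $V_C+W_C\le L/2$, the left side exceeds the right by $\eta L$. These cubes have total volume of order $L^{n/\gamma}$. Hence $D\ge(\kappa I+c_\eta)L^\nu$ for some $c_\eta>0$, a contradiction.

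### B.5 The case of equality

Clearly $J(1/2)>0$ and $J(\theta)\le I$. By continuity, $J(\theta)=I$ holds exactly when $V\le\theta$ and $W\le1-\theta$ on $\{V+W<1\}$. By homogeneity, this says that $V\le\theta(V+W)$ and $W\le(1-\theta)(V+W)$ everywhere. Equivalently, $V=\theta(V+W)$. The function $J(\theta)$ is continuous, so its maximum is attained. Therefore $J=I$ if and only if $V$ and $W$ are proportional. ∎

## Appendix C. Proof of Theorem 5.1

We apply the criterion of A.2 to $e_D=\delta^{-1}\sup_P\mathcal A_D$, with exponent $2n$. No error term below depends on $\delta$. The constant comes from the identity
$$
K\kappa\int_{\mathbb R_+^n}(L-\max_jw_j)_+^n\,dw=\frac{K\kappa L^{2n}}{\binom{2n}n}=\frac K{n!}\Big(\frac L{2\pi}\Big)^{2n}. \tag{12}
$$

### C.1 Upper bound

*Clipping.* Put $\tilde a_k=\max(a_k,\delta e^{-L})$, $\tilde b_k=\max(b_k,\delta e^{-L})$ and $\tilde m=\sum_k\tilde a_k\tilde b_k$. Then $0\le\tilde m-m\le2K\delta e^{-L}$. If $S=\log\tilde m+\Delta$ with $|\Delta|\le1$, then
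$$
m\log m-mS-m+e^S\le\tilde m\,\phi(\Delta)+(\tilde m-m)(1+\Delta)\le\tilde m\Delta^2+4K\delta e^{-L}.
$$
The measure $P_X\otimes Q$ has mass $K$. By Lemma 3.1(1), it therefore suffices to achieve, at every point,
$$
|\Delta|\le1\qquad\text{and}\qquad\tilde m\Delta^2\le\delta e^{-L+o(L)} . \tag{13}
$$

*Construction.* Partition the anchors by their most likely class, and use separate coordinates for each part. After relabelling, consider the part where this class is $K$. Define $u,v$ from $\tilde a,\tilde b$ as in Section 3. Then
$$
\log\tilde m=F(u-v)+\log\tilde a_K+\log\tilde b_K,\qquad w_j:=\log\delta-u_j\in[-\log K,\,L].
$$
Cover this box by grid cubes, and let $\Phi_C$ be the value of $\max_jw_j$ at the centre of $C$.

In Lemma A.1, keep $G_C$ and the frequencies with $N(\omega)\le(L-\Phi_C)_++\eta L$. Let $\eta\to0$ slowly enough that the discarded features sum to at most
$$
\tfrac12\,e^{-(L-\Phi_C)_+/2}\,\mathbf 1_{C^*}(v).
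$$
Then $|\Delta|\le1$. On $C\times C^*$, the products $\tilde a_k\tilde b_k$ are within a factor $e^{O(\ell)}$ of each other, so
$$
\tilde m\le e^{O(\ell)}\min_k\tilde a_k\le\delta e^{-\Phi_C+O(\ell)} .
$$
For the remainder $e_C$ we have, for every $v$,
$$
\tilde m\,e_C^2\le e^{-2L}\,\tilde m\,\vartheta(u-v)\le e^{-2L}\sum_{j\le n}\tilde a_j\tilde b_j\le n\delta e^{-2L}.
$$
These bounds prove (13). By (3), the total rank over the $K$ parts is at most $1+o(1)$ times (12).

### C.2 Lower bound

*The model.* For $i\in[K]$, let $O_i\subset\mathbb R^n$ be the set where the coordinates
$$
w_k=u_i-u_k-\log(K/\delta),\qquad k\in[K]\setminus\{i\},
$$
are all nonnegative. These sets are disjoint, and each change of coordinates preserves volume. Let $\mu$ have density $K^{-1}\prod_{k\ne i}(1+w_k)^{-2}$ on $O_i$. It is a probability measure that is invariant under relabelling the classes.

Put $a_k(u)=e^{u_k-F(u)}$ and $b_k(v)=e^{-v_k-F(-v)}$. By symmetry, each has $\mu$-integral $1/K$. Take $z$ uniform, and given $z=k$, draw $x\sim Ka_k\mu$ and $y\sim Kb_k\mu$ independently.

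Both marginals equal $\mu$, and $a,b$ are the functions of Section 3, with $u=x$ and $v=y$. On $O_i$ we have $1-a_i\le n\delta/K$, so the model lies in $\mathcal M_K(\delta)$. Its density ratio is at most $K$.

*The dimension.* Take all grid cubes contained in one of the sets $O_i\cap\{\max_kw_k\le L\}$. They cover these sets up to volume $O(\ell L^{n-1})$. Let $\Phi_C\le L$ be the value of $\max_kw_k$ at the centre of $C$.

On these cubes, $p_u,p_v\ge e^{-o(L)}$ and $\operatorname{osc}(u)=\log(K/\delta)+\max_kw_k$. By (2),
$$
r\,p_u\,p_v\ge\delta\,e^{-(\Phi_C+\Phi_{C'})/2-o(L)}\qquad\text{on }C\times C'.
$$
Suppose $s\in\mathcal S_D$ has excess risk at most $\delta e^{-L}$. Lemma 3.1(3) gives
$$
\iint_{C\times C'}\phi(\Delta)\le e^{(\Phi_C+\Phi_{C'})/2-L+o(L)} .
$$
The exponent is at most $o(L)$. By (4), Lemma A.2 therefore applies with $p_C=q_C=(\Phi_C-L)/2$. It shows that $D$ is at least $1-o(1)$ times (12).

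This argument used only (2) and the bound $p_u,p_v\ge e^{-o(L)}$ on the cubes. When $\delta=1$, the cubes lie in a ball of radius $O(L)$, where Assumption 4.1 with $\gamma<1$ gives the same bound. This proves the last assertion of the theorem. ∎
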